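# Order of Convergence of the Second-Order Minimization Method with Exact Line Search for Max-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The second-order method of Abbasov minimizes a maximum of convex quadratic approximations and then performs an exact line search. We show that the line search can lower its order of convergence from 2 to 3/2. We consider maxima of finitely many convex $C^3$ functions on $\mathbb R^n$ near a regular minimizer (positive definite Hessians, affinely independent active gradients, positive multipliers), where full steps converge quadratically. If between two and $n$ pieces are active and their third derivatives are in general position, the method has sequences of order exactly 3/2. The loss is not always confined to exceptional initial points. For an explicit maximum of two strongly convex $C^3$ functions on $\mathbb R^3$, the order is 3/2 on a set of initial points of density one at the minimizer. For a maximum of two quartic polynomials, the Q-order is 3/2 and the R-order is $6^{1/3}$ on an open set of initial points.

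**Keywords** Nondifferentiable optimization · Coexhausters · Newton's method · Exact line search · Order of convergence

**Mathematics Subject Classification** 49J52 · 90C47 · 65K05

## 1 Introduction

Second-order coexhausters [1] describe the increment of a nonsmooth function by means of families of quadratic functions. Abbasov [2] considered the case where the increment is approximated by a maximum of finitely many convex quadratics. His method minimizes this approximation and then minimizes the function itself along the resulting direction. He proved that its limit points are stationary and noted that it generalizes Newton's method. Its rate was not studied. We ask whether the quadratic convergence of Newton's method survives this generalization.

Known results suggest that it should. Second-order methods for discrete minimax problems go back at least to Panin [3]. Quadratic rates for methods built on quadratic approximations of all the pieces were obtained in [4], and for constrained problems in [5,6]. The latter methods eventually accept the full step, so they are free of the Maratos effect [7]. For semi-infinite minimax problems, order at least 3/2 was proved in [8,9]. For a smooth strongly convex function with Lipschitz Hessian, any step that decreases the function as much as the Newton step preserves quadratic convergence [10].

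Negative results on exact line searches are known in other settings, such as the failure of global convergence for Newton's method [11] and Q-order one for BFGS [12]. To our knowledge, the order of the method of [2] on finite max-functions has not been determined.

We work near a regular minimizer, where full steps converge quadratically and the method of [2] has order at least 3/2. In Sect. 3 we show that, for $C^4$ pieces, the best exponent in the one-step estimate is either 3/2 or at least 2, and we give a criterion in terms of third derivatives. In Sect. 4 we prove that order 3/2 is sustained along whole sequences for generic problems with between two and $n$ active pieces. The initial points found there may form a thin set. In Sect. 5 we therefore construct two-piece problems in $\mathbb R^3$ for which convergence is slow from most initial points near the minimizer. We also show that Q-quadratic convergence can fail in a way that persists under perturbations of both the problem and the initial point.

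## 2 Preliminary Information

Let $f=\max_{i\in I}f_i$, where $I$ is finite and the $f_i:\mathbb R^n\to\mathbb R$ are convex functions of class $C^3$. The single set
$$C(x)=\{[f_i(x)-f(x),\ \nabla f_i(x),\ \nabla^2f_i(x)]:\ i\in I\}$$
forms a continuous upper second-order coexhauster of $f$. Let $T_i(x;\cdot)$ be the second-order Taylor polynomial of $f_i$ at $x$, and put
$$N(x)=\operatorname*{argmin}_{z}\ \max_{i\in I}T_i(x;z).$$
The method of [2] is $x_{k+1}=x_k^+$, where $x^+$ minimizes $f$ on the line through $x$ and $N(x)$. We write
$$x^+=tx+(1-t)N(x),\tag{1}$$
so that $t=0$ is the full step.

We place the minimizer at the origin and let $f(0)=0$. Let $f_1,\dots,f_m$ be the pieces active there, and put $g_i=\nabla f_i(0)$, $H_i=\nabla^2f_i(0)$. Throughout the paper the minimizer is *regular*: all $H_i$ are positive definite, the vectors $g_1,\dots,g_m$ are affinely independent, and
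$$\sum_{i=1}^m\lambda_ig_i=0,\qquad \sum_{i=1}^m\lambda_i=1,\qquad\lambda_i>0 .$$
All our statements are local. For small $x\ne0$, the points $N(x)$ and $x^+$ are unique and depend continuously on $x$.

As in [13], put $V=\operatorname{span}\{g_1,\dots,g_m\}$ and $U=V^\perp$. Then $\dim U=n-m+1$. We write $x=u+v$ with $u\in U$, $v\in V$, and denote the components of $N$ by $N_U$, $N_V$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants, and $a\sim b$ means $a/b\to1$. Since $\max_{i\le m}\langle g_i,v\rangle\asymp\|v\|$, near the origin we have
$$f(x)\asymp\|v\|+\|x\|^2.\tag{2}$$

For $i\le m$ define the cubic forms
$$c_i(x)=\frac16\sum_{j=1}^m\lambda_jD^3f_j(0)[x,x,x]-\frac16D^3f_i(0)[x,x,x].$$
As $\sum\lambda_ic_i=0$, there is a unique $W(x)\in V$ with $\langle g_i,W(x)\rangle=c_i(x)$ for all $i\le m$. Define also $B(x)\in U$ by
$$\sum_{i=1}^m\lambda_i\langle H_iB(x),y\rangle=\frac12\sum_{i=1}^m\lambda_iD^3f_i(0)[x,x,y]\qquad\forall y\in U.$$

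For a sequence $x_k\to0$ put $E_k=-\ln\|x_k\|$. Its *Q-order* is $\liminf E_{k+1}/E_k$, and its *R-order* is $\liminf E_k^{1/k}$.

## 3 Estimates for One Step

The first estimate below is the known quadratic convergence of full steps. We need it together with the leading terms.

**Lemma 3.1** *We have $N(x)=O(\|x\|^2)$ and $N_V(x)=W(x)+o(\|x\|^3)$. If the pieces are of class $C^4$, then*
$$N_V(x)=W(x)+O(\|x\|^4),\qquad N_U(x)=B(x)+O(\|x\|^3).$$

*Proof* Consider the following system for $(z,\mu,r)$:
$$\sum_{i=1}^m\mu_i\nabla_zT_i(x;z)=0,\qquad T_i(x;z)=r\quad(i\le m),\qquad\sum_{i=1}^m\mu_i=1.\tag{3}$$
For $x=0$ it has the solution $(0,\lambda,0)$. The Jacobian there is nonsingular. Indeed, for a kernel vector $(\dot z,\dot\mu,\dot r)$ the middle equations give $\dot r=0$ and $\dot z\in U$. Multiplying the first equation by $\dot z$ gives $\dot z=0$, and affine independence then gives $\dot\mu=0$.

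The residual of (3) at $(0,\lambda,0)$ is $O(\|x\|^2)$. By the implicit function theorem, (3) has a solution within $O(\|x\|^2)$ of this point. For small $x$ it has $\mu_i>0$, and $T_i(x;z)<r$ for the inactive pieces. Hence $z=N(x)$.

Since $z=O(\|x\|^2)$, Taylor's formula gives
$$r=T_i(x;z)=\langle g_i,z\rangle+\tfrac16D^3f_i(0)[x,x,x]+o(\|x\|^3),\qquad i\le m.$$
Subtracting the average of these equalities with weights $\lambda_i$, we get $\langle g_i,z\rangle=c_i(x)+o(\|x\|^3)$.

For $C^4$ pieces the remainder is $O(\|x\|^4)$, and
$$\nabla_zT_i(x;z)=g_i+H_iz-\tfrac12D^3f_i(0)[x,x,\cdot]+O(\|x\|^3).$$
Projecting the first equation of (3) onto $U$ gives the formula for $N_U$. □

By (2) and the lemma, $f(x^+)\le f(N(x))=O(\|x\|^3)$. Using (2) again, we obtain
$$\|x^+\|=O(\|x\|^{3/2}),\qquad\|v^+\|=O(\|x\|^3).\tag{4}$$
Thus the order is at least 3/2. This argument through function values is the standard one, cf. [8,9]. The next theorem says when the bound is exact.

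**Theorem 3.1** *(a) If the pieces are of class $C^4$ and all $c_i$ vanish on $U$, then $\|x^+\|=O(\|x\|^2)$.*

*(b) If some $c_i$ does not vanish identically on $U$, then $\limsup_{x\to0}\|x^+\|/\|x\|^{3/2}>0$.*

*Proof* (a) Here $W(x)=O(\|x\|^2\|v\|)$. By Lemma 3.1 and (2), both $\|N_V(x)\|$ and $f(x^+)$ are $O(\|x\|^2\|v\|+\|x\|^4)$.

If $\|v\|\le\|x\|^2$, the claim follows from (2). Otherwise $v^+$ and $N_V(x)$ are both $O(\|x\|^2\|v\|)$. The equality $t(v-N_V(x))=v^+-N_V(x)$ then gives $t=O(\|x\|^2)$, and the claim follows from (1).

(b) Take a unit vector $d\in U$ with $W(d)\neq0$, and let $x=\rho d-\rho^{5/2}W(d)$. The point $y=tx+(1-t)N(x)$ with $t=s\rho^{1/2}$ equals $s\rho^{3/2}d+O(\rho^2)$. Its $V$-component is $\rho^3(1-s)W(d)+o(\rho^3)$. Hence, as $\rho\downarrow0$,
$$\rho^{-3}f(y)\to\max_{i\le m}\Big((1-s)c_i(d)+\frac{s^2}{2}\langle H_id,d\rangle\Big).$$
The limit is a strongly convex function of $s$, with right derivative $-\max_ic_i(d)<0$ at zero. So its minimizer $s_*$ is positive. The functions on the left are convex in $s$, so their minimizers tend to $s_*$. Therefore $\|x^+\|\sim s_*\rho^{3/2}$. □

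Case (a) covers $C^4$ problems with $m=1$ or $m=n+1$. For the remaining values of $m$, case (b) is the generic one.

## 4 Sequences of Order 3/2

One slow step does not yet make the method slow. We now show that every step can be slow.

**Theorem 4.1** *Let the restrictions of $c_1,\dots,c_m$ to $U$ be nonzero and pairwise distinct. Then there is an open cone in $U$ with the following property. For every sufficiently small $u_0\neq 0$ in this cone there is $v_0\in V$, $v_0=O(\|u_0\|^{5/2})$, such that the method started at $x_0=u_0+v_0$ satisfies*
$$\|x_{k+1}\|\asymp\|x_k\|^{3/2},\qquad k=0,1,2,\dots$$

*Proof* We first prescribe the signs of the iterates and the pieces active at them. Put $h_i(u)=\langle H_iu,u\rangle$. Choose a unit vector $d\in U$ such that the numbers $c_i(d)$ are nonzero and distinct, and such that $h_i(d)=h_j(d)$ only if $h_i\equiv h_j$ on $U$. Let
$$h=\max_{i\le m}h_i(d),\qquad J=\{i\le m:h_i(d)=h\}.$$
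Replacing $d$ by $-d$ if necessary, assume that $c_i(d)>0$ for some $i\in J$.

Define signs $\epsilon_k$ as follows.

- If $c_i(d)>0$ for all $i\in J$, put $\epsilon_k=1$ for all $k$.
- Otherwise put $\epsilon_0=\epsilon_1=1$ and $\epsilon_{k+2}=-\epsilon_k$.

Let $j_k$ be the index maximizing $-\epsilon_{k+2}c_i(d)$ over $i\in J$. In both cases $\epsilon_kc_{j_k}(d)>0$, so we can define
$$\bar s_k=\big(\epsilon_kc_{j_k}(d)/h\big)^{1/2}.$$
These numbers take at most two values.

Let $R=1+2\|W(d)\|/\min_k\bar s_k$. Denote by $\mathcal K$ the set of sequences $(s_k,\eta_k)_{k\ge0}$ with
$$\bar s_k/2\le s_k\le2\bar s_k,\qquad\eta_k\in V,\quad\|\eta_k\|\le R.$$
It is convex and compact in the product topology. Given $u_0$ and an element of $\mathcal K$, define recursively
$$\rho_k=\|u_k\|,\quad v_k=\rho_k^{5/2}\eta_k,\quad x_k=u_k+v_k,\quad t_k=\epsilon_k\epsilon_{k+1}s_k\rho_k^{1/2},$$
$$u_{k+1}=t_ku_k+(1-t_k)N_U(x_k).$$
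For $d_k=u_k/\rho_k$, Lemma 3.1 gives
$$\rho_{k+1}=s_k\rho_k^{3/2}\big(1+O(\rho_k^{1/2})\big),\qquad d_{k+1}=\epsilon_k\epsilon_{k+1}d_k+O(\rho_k^{1/2}).\tag{5}$$

In the rest of the proof, $o(1)$ refers to $\rho_0\to0$, $d_0\to d$, and is uniform in $k$ and on $\mathcal K$. For small $\rho_0$ we have $\rho_{k+1}\le\rho_k/2$. Summing the errors in (5) then gives $d_k=\epsilon_kd+o(1)$. Consequently
$$N_V(x_k)=\rho_k^3\big(\epsilon_kW(d)+o(1)\big),\quad x_{k+1}=s_k\rho_k^{3/2}\big(\epsilon_{k+1}d+o(1)\big),\quad v_{k+1}=O(\rho_k^{15/4}).$$
Since $\nabla f_j(y)=g_j+H_jy+O(\|y\|^2)$, it follows that
$$\Gamma_k:=\rho_k^{-3}\big\langle\nabla f_{j_k}(x_{k+1}),\,x_{k+1}-N(x_k)\big\rangle=h(s_k^2-\bar s_k^2)+o(1).$$

Define a new sequence by
$$s_k'=\Big(s_k^2-\frac{\Gamma_k}{h}\Big)^{1/2},\qquad\eta_k'=\frac{v_{k+1}-(1-t_k)N_V(x_k)}{t_k\rho_k^{5/2}}.$$
Then
$$s_k'=\bar s_k+o(1),\qquad\eta_k'=-\frac{\epsilon_{k+1}}{s_k}W(d)+o(1).\tag{6}$$
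So, for $\rho_0$ small and $d_0$ close to $d$, we have a mapping of $\mathcal K$ into itself. It is continuous, because each coordinate of the image depends continuously on finitely many coordinates. By Tychonoff's theorem [14], a continuous self-mapping of a nonempty compact convex set in a locally convex space has a fixed point.

At a fixed point, $x_{k+1}=t_kx_k+(1-t_k)N(x_k)$ and $\Gamma_k=0$. Since $t_k\ne0$, the derivative of $f_{j_k}$ at $x_{k+1}$ along the search line is zero.

It remains to check that $f_{j_k}$ is active at $x_{k+1}$. By (6), for $i\le m$,
$$f_i(x_{k+1})=\frac12h_i(u_{k+1})+\rho_{k+1}^{5/2}\Big(-\frac{\epsilon_{k+2}c_i(d)}{s_{k+1}}+o(1)\Big).$$
The first term is the same for all $i\in J$. For $i\notin J$ it is smaller by an amount of order $\rho_{k+1}^2$. Among the indices in $J$, the second term is strictly largest for $j_k$. Thus $f=f_{j_k}$ near $x_{k+1}$, and convexity gives $x_{k+1}=x_k^+$. The theorem now follows from (5). □

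**Remark 4.1** For $2\le m\le n$, the hypothesis excludes only finitely many proper linear subspaces of the space of third derivatives $(D^3f_i(0))_{i\le m}$. The slow initial points project onto an open subset of $U$, so they form a set of Hausdorff dimension at least $n-m+1$. If $J$ has one element, then $0<t_k<1$ for all $k$. In that case, restricting the search to the segment $[x_k,N(x_k)]$ does not help.

For $m=2$ we have $\lambda_1c_1+\lambda_2c_2=0$, so Theorems 3.1 and 4.1 give a complete alternative.

**Corollary 4.1** *Let $m=2$ and let the pieces be of class $C^4$. If $D^3f_1(0)$ and $D^3f_2(0)$ coincide on $U$, the method converges Q-quadratically from all points near the minimizer. Otherwise, every neighborhood of the minimizer contains an initial point for which $\|x_{k+1}\|\asymp\|x_k\|^{3/2}$.*

**Example 4.1** Consider a small modification of the example in [2]:
$$f(x)=\max\{(x^1-1)^4+(x^2-2)^4,\ (x^1+1)^4+(x^2+2)^4\}-17 .$$
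The origin is a regular minimizer, with $g_2=-g_1=(4,32)^{\mathrm T}$ and $H_1=H_2=\operatorname{diag}(12,48)$. The line $U$ is spanned by $d=(8,-1)^{\mathrm T}/\sqrt{65}$, and
$$c_1(d)=-c_2(d)=2040\cdot65^{-3/2},\qquad h=816/65.$$
Theorem 4.1 applies. Here $d_k=\epsilon_kd$ exactly, so the errors in (6) tend to zero with $\rho_k$. Along the resulting sequences,
$$\frac{\|x_{k+1}\|}{\|x_k\|^{3/2}}\to\Big(\frac{5}{2\sqrt{65}}\Big)^{1/2}\approx0.557 .$$

## 5 Slow Convergence from Open Sets

In this section $m=2$, and we identify $V$ with $\mathbb R$. Near the origin, the surface $S=\{f_1=f_2\}$ is a graph
$$v=\psi(u)=Q(u)+O(\|u\|^3),$$
where $Q$ is a quadratic form. Usually the line search stops exactly on $S$.

**Lemma 5.1** *There is $L>0$ such that, for small $x\neq0$ with $|v|\ge L\|x\|^{5/2}$, we have $x^+\in S$ and $t=O(\|x\|^3/|v|)$.*

*Proof* If only $f_j$ is active at $x^+$, then by (4) and Lemma 3.1
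$$0=\langle\nabla f_j(x^+),x-N(x)\rangle=\langle g_j,v\rangle+O(\|x\|^{5/2}).$$
This is impossible for large $L$, because $|\langle g_j,v\rangle|=\|g_j\|\,|v|$ and $g_j\ne0$. The bound on $t$ follows from $t(v-N_V(x))=v^+-N_V(x)=O(\|x\|^3)$. □

**Remark 5.1** If $Q$ is definite, then $|v|\asymp\|x\|^2$ on $S$. By the lemma, a sequence that reaches $S$ near the origin stays on $S$ and converges Q-quadratically. The initial points of Theorem 4.1 are then confined to the cusp $|v|<L\|x\|^{5/2}$.

When $S$ is a saddle, the situation is different.

**Theorem 5.1** *Let $m=2$ and let the pieces be of class $C^4$. Suppose that a unit vector $d\in U$ satisfies*
$$Q(d)=0,\qquad W(d)\ne0,\qquad 0<|\ell|<1,\quad\text{where }\ \ell=1-\frac{\langle\nabla Q(d),B(d)\rangle}{W(d)}.$$
*Then $\|x_{k+1}\|/\|x_k\|^2\to\infty$ for all $x_0$ in an open set whose closure contains the minimizer. The hypothesis persists under $C^3$-small perturbations of the pieces within the class of convex $C^4$ functions.*

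*Proof* For $x\in S$ write $u=\rho e$, where $\|e\|=1$, and put $\theta=Q(e)$. Let $|\theta|>\rho^{1/4}$. Below, $o(1)$ refers to $e\to d$, which forces $\theta\to0$ and $\rho\to0$. The case $e\to-d$ is the same, with the same $\ell$.

We have $v\sim\rho^2\theta$. By Lemma 5.1, $x^+\in S$ and $t=O(\rho/|\theta|)$. Hence $u^+=O(\rho^2/|\theta|)$ and $v^+=O(\rho^4/\theta^2)=o(\rho^3)$. The $V$-component of (1) now gives $t\sim-\rho W(d)/\theta$. The $U$-component gives
$$u^+=t\rho\Big(e-\theta\,\frac{B(d)}{W(d)}+o(\theta)\Big).$$
Therefore
$$\rho^+\sim|W(d)|\,\rho^2/|\theta|,\qquad\pm e^+=e+O(\theta),\qquad\theta^+\sim\ell\theta .\tag{7}$$

It follows that, for large $M$ and then small $\varepsilon$, the method maps the set
$$\Omega=\{x\in S\setminus\{0\}:\ \rho^{1/4}<|\theta|,\ \ \operatorname{dist}(e,\{d,-d\})+M|\theta|<\varepsilon\}$$
into itself. On $\Omega$, (7) gives $\theta_k\to0$ and $\|x_{k+1}\|/\|x_k\|^2\to\infty$.

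Since $\ell\ne1$, we have $\nabla Q(d)\neq0$. So $\Omega$ is nonempty and has the origin in its closure. It is relatively open in $S$. The small points with $|v|>L\|x\|^{5/2}$ and $x^+\in\Omega$ therefore form an open set containing $\Omega$, as required.

Finally, by the implicit function theorem a regular minimizer persists under $C^3$-small perturbations. The objects $U,Q,B,W$ vary continuously, and the zero $d$ of $Q$ persists because $\nabla Q(d)\ne0$. □

In Theorem 5.1 the quadratic estimate fails, but the order is still 2. The order itself can drop when $\ell=0$. Let $x=(p,q,v)\in\mathbb R^3$ and $u=(p,q)$, and consider
$$f(x)=F(x)+\kappa\,|v-pq-\chi(p)|,\qquad F(x)=\tfrac12\|x\|^2+2\|x\|^4+\tfrac13p^3+p^2q,\tag{8}$$
where $0<\kappa\le1/14$. The pieces are $F\pm\kappa(v-pq-\chi(p))$. We use the functions
$$\chi(p)=\tfrac23p^3,\qquad\chi(p)=p^3,\qquad\chi(p)=p^3+|p|^{3+\beta}\quad(0<\beta\le\tfrac14).$$

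Put $r=\|x\|$. In all three cases $|\chi''(p)|\le14r+8r^2$. The Hessian of $G(u)=\frac13p^3+p^2q$ has norm at most $4r$. So the eigenvalues of the Hessians of both pieces are at least
$$1+8r^2-4r-\tfrac1{14}(1+14r+8r^2)\ge\tfrac{13}{14}-5r+7r^2\ge\tfrac1{28}.$$
Thus the pieces are strongly convex on $\mathbb R^3$, and the origin is a regular minimizer. We have $Q=pq$ and $B=\nabla G=(p^2+2pq,\ p^2)$.

**Example 5.1** For $\chi(p)=\frac23p^3$ and $d=(1,0)$ we get $W(d)=\frac23$ and $\ell=-\frac12$. So the hypothesis of Theorem 5.1 holds on a nonempty open set of problems.

**Theorem 5.2** *Let $f$ be given by (8). Let $D$ be a compact subset of the unit sphere on which $v\,p\,(p+q)(p^2-4q^2)\neq0$.*

*(a) Let $\frac32\le\omega<2$, $\beta=(\omega-1)(2-\omega)$ and $\chi(p)=p^3+|p|^{3+\beta}$. Then, for all sufficiently small $x_0$ with $x_0/\|x_0\|\in D$,*
$$\lim_{k\to\infty}\frac{\ln\|x_{k+1}\|}{\ln\|x_k\|}=\omega .$$

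*(b) Let $\chi(p)=p^3$, and let $\kappa$ be small enough, depending on $D$. Then, for all sufficiently small $x_0$ with $x_0/\|x_0\|\in D$, we have $\|x_{k+1}\|\asymp\|x_k\|^{3/2}$ if $k\equiv2\pmod 3$, and $\|x_{k+1}\|\asymp\|x_k\|^2$ otherwise. Hence the Q-order is $3/2$ and the R-order is $6^{1/3}$.*

*Proof* *The full step.* Let $z=(z_p,z_q,z_v)=N(x)$. By (3), the Taylor polynomial of $v-pq-\chi(p)$ at $x$ vanishes at $z$. Moreover,
$$\nabla^2F(x)z=\nabla^2F(x)x-\nabla F(x)-\nu b=\nabla G(u)+16\|x\|^2x-\nu b,$$
where $\nu$ is a scalar and $b=(O(\|x\|),O(\|x\|),1)$ is the gradient of that polynomial at $z$. The last coordinate gives $\nu=O(\|x\|^3)$. The other two then give
$$z_p=p^2+2pq+O(\|x\|^3),\qquad z_q=p^2-2pz_p+16\|x\|^2q+O(\|x\|^4).\tag{9}$$
The vanishing of the Taylor polynomial means that
$$z_v=z_pz_q+\chi(p)+\chi'(p)(z_p-p)+\tfrac12\chi''(p)(z_p-p)^2.$$
In particular, $z_v=p^3+o(\|x\|^3)$. With $\gamma=(1+\beta)(2+\beta)/2$, substitution of (9) yields
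$$pz_q-z_v=\begin{cases}-\gamma|p|^{3+\beta}+O(\|x\|^4)&\text{in case (a)},\\ 16\|x\|^2pq+O(\|x\|^5)&\text{in case (b)}.\end{cases}\tag{10}$$
If both $x$ and $x^+$ lie on $S$, computing $pq^+-v^+$ from (1) gives the identity
$$(p-p^+)\,q^+=\chi(p^+)-t\chi(p)+(1-t)(pz_q-z_v).\tag{11}$$

*The first two steps.* Call a direction $(p,q)$ *ordinary* if $pq(p+q)(2q-p)\ne0$. By Lemma 5.1, $x_1\in S$ and $t_0=O(\|x_0\|^2)$. So
$$u_1=p_0\,(p_0+2q_0,\ p_0)+O(\|x_0\|^3).$$
By the assumption on $D$, for small $x_0$ the direction of $u_1$ lies in a compact set $E$ of ordinary directions, which does not depend on $\kappa$. We enlarge $E$ to contain all directions with $\frac12\le p/q\le\frac32$.

Let $x\in S$ tend to zero, with the direction of $u$ in $E$. Then $v\sim pq$, and Lemma 5.1 gives $x^+\in S$ and $t=O(\|u\|)$. Hence $u^+=O(\|u\|^2)$ and $v^+=O(\|u\|^4)$. From (1) and (9) we obtain
$$t\sim-\frac{p^2}{q},\qquad p^+\sim\frac{p\,(p+q)(2q-p)}{q}.\tag{12}$$
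By (10) and (11),
$$|q^+|\sim\gamma|p|^{2+\beta}\ \text{ in case (a)},\qquad q^+\sim\frac{p^4+16q^2\|u\|^2}{q}\ \text{ in case (b)}.\tag{13}$$

*Case (a).* For $x\in S$ with $pq\neq0$ put
$$\xi=-\ln|p|,\qquad\zeta=-\ln|q|,\qquad Y=\zeta-\xi,\qquad Z=\tfrac32\xi-\zeta .$$
Let $\Omega_\Lambda$ be the part of $S$ where $Y\ge\Lambda$ and $Z\ge\Lambda$. On it $\xi=2(Y+Z)\ge4\Lambda$. The asymptotic relations below refer to $\Lambda\to\infty$.

On $\Omega_\Lambda$ we have $\|x\|\sim|p|$, $v\sim pq$ and $|v|/|p|^{5/2}\to\infty$. By Lemma 5.1, $x^+\in S$ and $t=O(p^2/|q|)=O(|p|^{1/2})$. Thus
$$p^+=O(|p|^{3/2}),\qquad q^+=O(p^2),\qquad v^+=O(|p|^{7/2}).$$
Now (1) gives $t\sim-p^2/q$ and $p^+\sim-p^3/q$. In (11) we have $\chi(p^+)-t\chi(p)=O(|p|^{7/2})$, so (10) gives $|q^+|\sim\gamma|p|^{2+\beta}$. In logarithmic variables,
$$\xi^+=3\xi-\zeta+O(1),\qquad\zeta^+=(2+\beta)\xi+O(1),\tag{14}$$
where the $O(1)$ terms are bounded independently of large $\Lambda$. It follows that
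$$Y^+=Y+\beta\xi+O(1),\qquad Z^+=\tfrac32Z+\big(\tfrac14-\beta\big)\xi+O(1).$$
As $0<\beta\le\frac14$, the set $\Omega_\Lambda$ is invariant for large $\Lambda$. Fix such a $\Lambda$. By (12) and (13), $|p_2|\asymp\|x_0\|^4$ and $|q_2|\asymp\|x_0\|^{4+2\beta}$. So $x_2\in\Omega_\Lambda$ for small $x_0$.

Put $X=\omega\xi-\zeta$, so that $X\ge Z\ge\Lambda$. Since $2+\beta=\omega(3-\omega)$, the system (14) becomes
$$X^+=\omega X+O(1),\qquad\xi^+=(3-\omega)\xi+X+O(1).$$
For large $\Lambda$, the first relation gives $X_k=a\omega^k+O(1)$ with $a>0$. The second then gives
$$\xi_k\sim\frac{a\,\omega^k}{2\omega-3}\quad\text{if }\omega>\tfrac32,\qquad\xi_k\sim a\,k\,\omega^{k-1}\quad\text{if }\omega=\tfrac32 .$$
In both cases $\xi_{k+1}/\xi_k\to\omega$, which proves (a).

*Case (b).* We show that, starting from a point of $S$ with direction in $E$, the method returns to such a point in three steps.

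The first step is described by (12) and (13), and has $\|x^+\|\asymp\|x\|^2$. The ratio $(q^+)^2/|p^+|^3$ tends uniformly to a positive continuous function on $E$, which does not depend on $\kappa$. Fix $\kappa$ so small that $\kappa$ times this function is at most $1/4$.

The second step therefore starts from a point $x\in S$ at which $\sigma=\kappa q^2/|p|^3$ lies in a fixed interval $[\sigma_1,\frac12]$, with $\sigma_1>0$. Here $v\sim pq$. Parametrize the search line by $t=-sp^3/v$. For bounded $s$, its points $y$ satisfy
$$y_p=tp+O(p^2),\qquad y_q=O(p^2),\qquad y_v=(1-s)p^3+o(|p|^3).$$
Hence
$$\frac{f(y)}{\kappa|p|^3}=\frac{s^2}{2\sigma}+|1-s|+o(1).$$
By convexity, the minimum is attained at $s=\sigma+o(1)$. This gives
$$(p^+)^2\sim\kappa\sigma|p|^3,\qquad q^+=o(|p^+|),\qquad v^+\sim(1-\sigma)p^3 .$$
In particular, $\|x^+\|\asymp\|x\|^{3/2}$.

The third step thus starts from a point with $q=o(|p|)$, $|v|\asymp p^2$ and $p^2/|v|\le\kappa+o(1)$. By Lemma 5.1, $x^+\in S$ and $t=O(|p|)$. So $v^+=O(p^4)$ and $t\sim-p^3/v$. By (9),
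$$u^+=p^2\,\big(1-p^2/v,\ 1\big)+o(p^2).$$
Therefore $\|x^+\|\asymp\|x\|^2$ and $\frac12\le p^+/q^+\le\frac32$, so the direction is again in $E$.

All the estimates are uniform, and the cycle repeats indefinitely. Thus $\|x_{k+3}\|\asymp\|x_k\|^6$, which gives the R-order. □

**Remark 5.2** The set $D$ can cover all of the sphere except a part of arbitrarily small area. In (a) the function does not depend on $D$, so the initial points giving order $\omega$ have density one at the minimizer. The value $\omega=3/2$ is obtained for $\chi(p)=p^3+|p|^{13/4}$. In (b) the lower density of the slow initial points is as close to one as we wish, provided $\kappa$ is small.

## 6 Conclusions

For maxima of convex $C^3$ functions with a regular minimizer, the worst-case order of the method of [2] is 3/2. This order is attained for generic problems with between two and $n$ active pieces. The loss is caused entirely by the line search. The full step misses the minimizer by $O(\|x\|^2)$, but it can miss the surface of nondifferentiability by an amount of order $\|x\|^3$. Reducing this second error lowers the value of $f$, and it can be worth a displacement of order $\|x\|^{3/2}$ along the surface.

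The remedy is the one used in [5,6]: try the full step first, and search only if it does not decrease the function sufficiently. By (2) and Lemma 3.1, $f(N(x))=o(f(x))$ near a regular minimizer, so the full step is eventually accepted.

Two questions remain open. For $m\ge3$, we have not determined the worst order of whole sequences when neither Theorem 3.1(a) nor Theorem 4.1 applies. We also do not know whether, for $C^4$ pieces, the R-order can equal 3/2 on a set of initial points of positive density at the minimizer.

## References

1. Demyanov, V.F., Rubinov, A.M.: Constructive Nonsmooth Analysis. Peter Lang, Frankfurt am Main (1995)
2. Abbasov, M.E.: Second-order minimization method for nonsmooth functions allowing convex quadratic approximations of the augment. J. Optim. Theory Appl. (2015). doi:10.1007/s10957-015-0796-7
3. Panin, V.M.: A second-order method for the discrete minimax problem. Zh. Vychisl. Mat. Mat. Fiz. **19**(1), 88–98 (1979). (in Russian)
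4. Polak, E., Mayne, D.Q., Higgins, J.E.: Superlinearly convergent algorithm for min-max problems. J. Optim. Theory Appl. **69**, 407–439 (1991)
5. Fukushima, M., Luo, Z.-Q., Tseng, P.: A sequential quadratically constrained quadratic programming method for differentiable convex minimization. SIAM J. Optim. **13**, 1098–1119 (2003)
6. Solodov, M.V.: On the sequential quadratically constrained quadratic programming methods. Math. Oper. Res. **29**, 64–79 (2004)
7. Maratos, N.: Exact penalty function algorithms for finite dimensional and control optimization problems. Ph.D. thesis, University of London (1978)
8. Polak, E., Mayne, D.Q., Higgins, J.E.: On the extension of Newton's method to semi-infinite minimax problems. SIAM J. Control Optim. **30**, 367–389 (1992)
9. Polak, E., Qi, L., Sun, D.: Second-order algorithms for generalized finite and semi-infinite min-max problems. SIAM J. Optim. **11**, 937–961 (2001)
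10. Shea, B., Schmidt, M.: Greedy Newton: Newton's method with exact line search. arXiv:2401.06809 (2024)
11. Jarre, F., Toint, P.L.: Simple examples for the failure of Newton's method with line search for strictly convex minimization. Math. Program. **158**, 23–34 (2016)
12. Liu, B., Li, C., Wen, Z.: The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596 (2026)
13. Lemaréchal, C., Oustry, F., Sagastizábal, C.: The $\mathcal U$-Lagrangian of a convex function. Trans. Am. Math. Soc. **352**, 711–729 (2000)
14. Tychonoff, A.: Ein Fixpunktsatz. Math. Ann. **111**, 767–776 (1935)
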